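# The Optimal Mean Squared Error Bound for Federated Learning with Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated annealing-based federated learning (SAFL) generalizes federated averaging (FedAvg) by letting each device randomly keep part of its local model. Nguyen, Kim, and Shim bounded its mean squared error (MSE) by the error of noiseless gradient descent plus a constant. We show that their constant is too small in general, and we determine the smallest valid one. It is given by a Riccati recursion, which has a closed form for FedAvg. The bound holds for all weights, communication times, and annealing schedules. It needs neither a common minimizer nor convex losses, only a sector condition on the gradients, and under this condition it is optimal for every choice of the parameters. For smooth strongly convex losses with a common minimizer and equal weights, it remains exactly optimal for FedAvg with moderately long rounds, and optimal within an absolute factor for periodic SAFL.

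## I. Introduction

Federated learning lets $n$ devices fit one model while the data stay on the devices. In FedAvg [2], also called local SGD, each device takes $q$ stochastic gradient steps, and the server then replaces the local models by their average. In SAFL, due to Nguyen, Kim, and Shim [1], a device may accept the average only in part, with a probability that decays over time.

The main theorem of [1] concerns $\lambda$-smooth, $\mu$-strongly convex losses with a common minimizer $\mathbf w_*$. It asserts a bound on the averaged model that implies
$$
E\|\widehat{\mathbf w}_T-\mathbf w_*\|^2\le(1-\alpha\mu)^{2T}\zeta+\frac{\alpha}{\mu}\sum_k\eta_k^2\sigma_k^2. \tag{1}
$$
Here $\alpha<1/(2\lambda-\mu)$ is the learning rate, $\zeta$ is the initial squared error, $\eta_k$ are the weights, and $\sigma_k^2$ are the gradient variances.

The second term of (1) cannot be right, because local steps bias the iterates. This effect is known from [3], [4], and a small example suffices. Give every device the weight $1/n$, the loss $F(w)=w^2+w-\sin w$, and the two sample losses $F(w)\pm10\pi w$. Then $\mu=1$, $\lambda=3$, and $w_*=0$. Start at $0$ with $\alpha=1/10$ and $q=2$. The first iterate is $\pm\pi$, and the second has mean $-1/5$. Communication preserves the expected average, so the MSE at $T=2$ is at least $1/25$ for all annealing parameters. However, (1) gives $10\pi^2/n$, which is smaller once $n\ge2500$.

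For FedAvg, valid bounds are known. Let $\kappa=\lambda/\mu$. For identical data and $\alpha\le1/(4\lambda)$, Khaled, Mishchenko, and Richtárik [5, Theorem 1] bound the MSE by
$$
(1-\alpha\mu)^T\zeta+\frac{\alpha\sigma^2}{\mu n}+2\kappa\alpha^2(q-1)\sigma^2. \tag{2}
$$
Decreasing learning rates are treated in [6], and heterogeneous data in [7]–[9]. Where matching lower bounds are available [4], [9], they match up to unspecified factors. Sharper information exists in other settings: expansions for small learning rates [10], the exact noiseless fixed-point bias for quadratic losses and proximal updates [11], and numerically computed worst cases of deterministic decentralized methods [12], [13]. To our knowledge, the optimal constant in a bound of the form (1) was not known even for FedAvg with $q=2$.

This paper determines that constant. Following the control-theoretic view of optimization [14], [15], we regard the unknown gradients as inputs that obey an energy inequality. Averaging destroys the disagreement between devices, unless the losses first convert it into an error common to all devices. Finding the most harmful conversion is a decentralized linear-quadratic control problem. We solve it by separating shared from private information, a standard device in that field [16], and then construct losses that carry out the solution.

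Our contributions are the following.

- We prove an MSE bound for SAFL without convexity, Lipschitz gradients, or a common minimizer, and show that it is optimal for every choice of the parameters (Theorem III.1).
- We derive closed forms that improve every term of (2), show that annealing never lowers the worst-case noise term, and give a linear speedup for SAFL with the statistically optimal leading constant (Corollaries III.3, III.5, and III.7).
- Under the original assumptions of [1], with equal weights, we show that the bound is still exactly optimal for FedAvg when $\alpha\lambda q<2$. For periodic SAFL, it is optimal within a factor of $18$ for every $q$ (Section IV).

We use the following notation. For $X,Y\in\mathbb R^{n\times d}$ with rows $\mathbf x^{(k)},\mathbf y^{(k)}$, let
$$
\langle X,Y\rangle=\sum_k\eta_k\langle\mathbf x^{(k)},\mathbf y^{(k)}\rangle,\qquad \|X\|^2=\langle X,X\rangle,\qquad \bar{\mathbf x}=\sum_k\eta_k\mathbf x^{(k)}.
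$$
Self-adjointness and the order $\preceq$ of $n\times n$ matrices refer to this inner product. In particular, $\Pi=I-\mathbf 1\boldsymbol\eta^T$ is an orthogonal projection. The matrix $\operatorname{diag}(A)$ keeps only the diagonal of $A$, and $\odot$ is the entrywise product.

## II. The SAFL Algorithm

There are $n\ge2$ devices with differentiable losses $F_k$ and weights $\eta_k>0$ summing to one. At each time $t=1,\dots,T$, device $k$ draws a sample and computes
$$
\mathbf z_t^{(k)}=\mathbf w_{t-1}^{(k)}-\alpha_t\big(\nabla F_k(\mathbf w_{t-1}^{(k)})+\boldsymbol\xi_t^{(k)}\big),
$$
where $\boldsymbol\xi_t^{(k)}$ is the error of the sample gradient. As in the analysis of [1], the weights are fixed and all devices communicate at the same times. Let $\mathcal S\subseteq\{1,\dots,T\}$ be the set of these times. Then
$$
\mathbf w_t^{(k)}=\begin{cases}\mathbf u_t^{(k)}\odot\bar{\mathbf z}_t+(\mathbf 1-\mathbf u_t^{(k)})\odot\mathbf z_t^{(k)},&t\in\mathcal S,\\ \mathbf z_t^{(k)},&t\notin\mathcal S.\end{cases} \tag{3}
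$$
Each entry of the mask $\mathbf u_t^{(k)}$ equals $\epsilon\in[0,1]$ with probability $p_t\in[0,1)$ and equals $1$ otherwise. All samples and mask entries are independent of each other and of the initial models. The output is $\widehat{\mathbf w}_T=\sum_k\eta_k\mathbf w_T^{(k)}$.

The schedule of [1] is $p_t=e^{-t/L}$. FedAvg is the case $p_t=0$, which we also denote by $L=0$. The set $\mathcal S$ cuts $\{1,\dots,T\}$ into *rounds*, each ending at a communication time or at $T$. We write $t^+$ for the end of the round containing $t$. The first two moments of an entry of $\mathbf 1-\mathbf u_t^{(k)}$ are
$$
r_t=p_t(1-\epsilon),\qquad s_t=p_t(1-\epsilon)^2.
$$

## III. Convergence Analysis of SAFL

Let $0<\mu<\lambda$. The assumptions of [1] are:

- **A1** $F_k\ge0$ and $F_k(\mathbf w_*)=0$.
- **A2** $F_k$ is $\mu$-strongly convex and $\nabla F_k$ is $\lambda$-Lipschitz.
- **A3** At every point, the sample gradient of device $k$ is unbiased and has variance at most $\sigma_k^2$.

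Let $\mathbf h_k=\nabla F_k(\mathbf w_*)$. We replace the first two assumptions by weaker ones:

- **B1** $\sum_k\eta_k\mathbf h_k=\mathbf 0$.
- **B2** For every $\mathbf w$, the vectors $\mathbf e=\mathbf w-\mathbf w_*$ and $\mathbf g=\nabla F_k(\mathbf w)-\mathbf h_k$ satisfy $\langle\mathbf g-\mu\mathbf e,\lambda\mathbf e-\mathbf g\rangle\ge0$.

Assumption **A1** forces every $\mathbf h_k$ to vanish, whereas **B1** allows the local minimizers to differ. Assumption **B2** is the sector condition of [14], [15]. It follows from **A2** by [18, Theorem 2.1.12]. It compares each point only with $\mathbf w_*$, so it admits nonconvex losses with unbounded Hessians.

Let $H$ be the matrix with rows $\mathbf h_k$, and set
$$
\chi^2=\|H\|^2,\qquad\sigma^2=\sum_k\eta_k\sigma_k^2,\qquad\zeta=\sum_k\eta_kE\|\mathbf w_0^{(k)}-\mathbf w_*\|^2.
$$
If $H\ne0$, we assume that the initial models have a common mean. For learning rates $0<\alpha_t<2/(\lambda+\mu)$, define
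$$
\Gamma_t=\prod_{j\le t}(1-\alpha_j\mu),\qquad\beta_t=\frac{\alpha_t}{\Gamma_t},\qquad\theta_t=\frac{\alpha_t(\lambda-\mu)}{2-\alpha_t(\lambda+\mu)}.
$$

The optimal constant comes from a backward recursion. Start with $A_T=\Pi$, $B_T=\operatorname{diag}(\Pi)$, and $N_T=0\in\mathbb R^{n\times d}$. For $t\notin\mathcal S$, let $(\tilde A_t,\tilde B_t,\tilde N_t)=(A_t,B_t,N_t)$. For $t\in\mathcal S$, let
$$
\tilde A_t=\Pi\big[(1-s_t)I+r_t^2A_t+(s_t-r_t^2)B_t\big]\Pi,\qquad\tilde B_t=\operatorname{diag}(\tilde A_t),\qquad\tilde N_t=r_tN_t. \tag{4}
$$
In both cases, put $G_t=\tilde N_t+\beta_t(I-\tilde A_t)H$ and
$$
A_{t-1}=(I+\theta_t\tilde A_t)^{-1}\tilde A_t,\quad B_{t-1}=(I+\theta_t\tilde B_t)^{-1}\tilde B_t,\quad N_{t-1}=(I+\theta_t\tilde A_t)^{-1}G_t. \tag{5}
$$
With $\omega_{t,k}=1-[\tilde B_t]_{kk}$, the noise term and the heterogeneity term are
$$
V=\sum_{t=1}^T\beta_t^2\sum_k\eta_k\sigma_k^2\,\omega_{t,k},\qquad D=\sum_{t=1}^T\Big(\beta_t\langle H,G_t+\tilde N_t\rangle+\theta_t\langle G_t,N_{t-1}\rangle\Big).
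$$
Note that $D=0$ when $H=0$.

**Theorem III.1.** *Let $0<\alpha_t<2/(\lambda+\mu)$ for all $t$.*

*(a) Under **B1**, **B2**, and **A3**, SAFL satisfies*
$$
E\|\widehat{\mathbf w}_T-\mathbf w_*\|^2\le\Gamma_T^2\,(\zeta+V+D). \tag{6}
$$

*(b) Fix $T,\mathcal S,\mu,\lambda,\epsilon$, the numbers $\alpha_t,p_t,\eta_k,\sigma_k$, vectors $\mathbf h_k$ satisfying **B1**, and $\delta>0$. For every sufficiently large $\zeta$, there are a dimension, infinitely differentiable losses satisfying **B1**, **B2**, and **A3** with these parameters, and a common initial model such that*
$$
E\|\widehat{\mathbf w}_T-\mathbf w_*\|^2\ge\Gamma_T^2\,(\zeta+V+D-\delta).
$$
*Here the $\mathbf h_k$ are padded with zeros. If $H=0$, the losses also satisfy **A1**.*

**Remark III.2.** For a constant learning rate, $\Gamma_T^2\zeta$ is the first term of (1). Thus $\Gamma_T^2(V+D)$ is the smallest number that can serve as the second term for all $\zeta$ under our assumptions. To make it explicit, let
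$$
\Theta_t=\sum_{j=t+1}^{t^+}\theta_j,\qquad\varphi_k(x)=\frac{\eta_k+(1-\eta_k)x}{1+(1-\eta_k)x}\le\min\{1,\eta_k+x\}.
$$
Also let $b_t$ be the sum of the $\beta_j$ over the times $j<t$ in the round of $t$.

**Corollary III.3.** *For every annealing schedule,*
$$
\varphi_k(\Theta_t)\le\omega_{t,k}\le\varphi_k(\Theta_t)+s_{t^+}. \tag{7}
$$
*For FedAvg, $\omega_{t,k}=\varphi_k(\Theta_t)$ and*
$$
D=\chi^2\sum_{\text{rounds }\mathcal R}\left[\sum_{t\in\mathcal R}\theta_tb_t^2-\frac{\big(\sum_{t\in\mathcal R}\theta_tb_t\big)^2}{1+\sum_{t\in\mathcal R}\theta_t}\right]. \tag{8}
$$

*Proof.* See Appendix C. ∎

In particular, FedAvg minimizes $V$ among all annealing schedules. When the devices share a minimizer, annealing cannot improve the optimal bound.

**Remark III.4.** In the setting of [1], we obtain the following replacement for (1).

**Corollary III.5.** *Assume **B2**, **A3**, and $H=0$. Let $\alpha_t=\alpha$, $\theta_t=\theta$, and $p_t=e^{-t/L}$. Let $\mathcal S$ consist of the multiples of $q$, and let $q$ divide $T$. Then*
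$$
\begin{aligned}
E\|\widehat{\mathbf w}_T-\mathbf w_*\|^2\le{}&(1-\alpha\mu)^{2T}\zeta+\frac{\alpha}{\mu(2-\alpha\mu)}\sum_k\eta_k\sigma_k^2\,\varphi_k\Big(\frac{(q-1)\theta}{2}\Big)\\
&+(1-\epsilon)^2\alpha^2\sigma^2\sum_{t=1}^T(1-\alpha\mu)^{2(T-t)}e^{-t/L}.
\end{aligned}
$$

*Proof.* See Appendix C. ∎

The last term decays geometrically in $T$ and is absent for FedAvg. With equal weights, the error floor has a linear speedup whenever $(q-1)\theta=O(1/n)$. For FedAvg with equal weights and $\alpha\le1/(4\lambda)$, the bound is at most
$$
(1-\alpha\mu)^{2T}\zeta+\frac47\,\frac{\alpha\sigma^2}{\mu n}+\frac4{21}(\kappa-1)\alpha^2(q-1)\sigma^2.
$$
This improves each term of (2), although the losses may now be different and nonconvex.

**Remark III.6.** Theorem III.1 also covers decreasing learning rates. We use $R$ rounds of linearly growing length, as proposed in [6].

**Corollary III.7.** *Assume **B1**, **B2**, and **A3**. Let*
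$$
\alpha_t=\frac{2}{\mu(2t+\kappa+1)},\qquad p_t=e^{-t/L},\qquad\mathcal S=\{\lceil Ti^2/R^2\rceil:1\le i\le R\}.
$$
*If $\chi=0$ or $L=0$, then*
$$
\begin{aligned}
E\|\widehat{\mathbf w}_T-\mathbf w_*\|^2\le{}&\Big(\frac{\kappa+1}{2T+\kappa+1}\Big)^2\zeta+\frac{\sum_k\eta_k^2\sigma_k^2}{\mu^2T}\\
&+\frac{\sigma^2}{\mu^2T}\Big(\frac{2(\kappa-1)}R+\frac{(1-\epsilon)^2L}{T}\Big)+\frac{2(\kappa-1)\chi^2}{\mu^2R^2}.
\end{aligned}
$$

*Proof.* See Appendix C. ∎

For equal weights and variances, the second term is $\sigma^2/(\mu^2nT)$. This is the minimax risk for the mean of $nT$ Gaussian samples of variance $\sigma^2/\mu^2$. The corresponding $O(1/T)$ bound in [1] does not improve with $n$. For identical strongly convex losses, [6, Theorem 1] bounds the excess loss with the noise terms $9\lambda\sigma^2/(2\mu^2nT)+144\lambda^2\sigma^2/(\mu^3RT)$. Under **A3**, our bound multiplied by $\lambda/2$ replaces both $9$ and $144$ by $1$.

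We now turn to the proof of the theorem.

*Proof of Theorem III.1.* We first rewrite SAFL as a linear system with inputs. We then solve a control problem for this system and realize its solution by actual losses. Define
$$
\mathbf x_t^{(k)}=\frac{\mathbf w_t^{(k)}-\mathbf w_*}{\Gamma_t},\qquad\tilde{\mathbf x}_t^{(k)}=\frac{\mathbf z_t^{(k)}-\mathbf w_*}{\Gamma_t},\qquad\mathbf c_t^{(k)}=\beta_t(\mathbf g-\mu\mathbf e),
$$
where $\mathbf e,\mathbf g$ are the vectors of **B2** at $\mathbf w_{t-1}^{(k)}$. Stacking the rows gives
$$
\tilde X_t=X_{t-1}-C_t-\beta_t(H+\Xi_t), \tag{9}
$$
and $X_t$ is obtained from $\tilde X_t$ by the rule (3). Define the *slack*
$$
\psi_t(\mathbf x,\mathbf c)=\|\mathbf x\|^2-\|\mathbf x-\mathbf c\|^2-\|\mathbf c\|^2/\theta_t=2\langle\mathbf x,\mathbf c\rangle-(1+1/\theta_t)\|\mathbf c\|^2.
$$
Since $1+1/\theta_t=2(1-\alpha_t\mu)/(\alpha_t(\lambda-\mu))$, we have
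$$
\psi_t(\mathbf x_{t-1}^{(k)},\mathbf c_t^{(k)})=\frac{2\beta_t}{(\lambda-\mu)\Gamma_{t-1}}\langle\mathbf g-\mu\mathbf e,\lambda\mathbf e-\mathbf g\rangle. \tag{10}
$$
Hence **B2** holds at an iterate exactly when the slack is nonnegative.

Let $\tau$ be the last communication time not exceeding $t$. Let $\mathcal G_t$ be generated by $X_0$, the samples up to time $\tau$, and the masks strictly before time $\tau$. If there is no such $\tau$, let $\mathcal G_t$ be generated by $X_0$. Put
$$
M_t=E[X_t\mid\mathcal G_t],\qquad Y_t=X_t-M_t.
$$
Call inputs and noises in (9) *admissible* if they satisfy two conditions:

- $\mathbf c_t^{(k)}$ is square integrable and is determined by $\mathcal G_{t-1}$ and the samples and masks of device $k$ up to time $t-1$.
- $\boldsymbol\xi_t^{(k)}$ depends, in addition, only on the new sample of device $k$. Given the past, it has mean zero and variance at most $\sigma_k^2$.

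**Lemma III.8.** *All admissible inputs and noises satisfy*
$$
J:=E\|\bar{\mathbf x}_T\|^2+\sum_{t,k}\eta_kE\,\psi_t(\mathbf x_{t-1}^{(k)},\mathbf c_t^{(k)})\le E\|X_0\|^2+V+D.
$$
*Equality holds if $X_0=0$, the variances equal $\sigma_k^2$, and*
$$
C_t=\theta_t\,(A_{t-1}M_{t-1}+B_{t-1}Y_{t-1}+N_{t-1}). \tag{11}
$$

*Proof.* See Appendix A. ∎

**Lemma III.9.** *Let $J_*$ be the value of $J$ in the equality case, and let $\delta>0$. For all sufficiently large $\zeta$, some instance of the kind described in Theorem III.1(b) has $E\|\bar{\mathbf x}_T\|^2\ge\zeta+J_*-\delta$.*

*Proof.* See Appendix B. ∎

The inputs and noises of SAFL are admissible, and their slacks are nonnegative by (10). Since $\widehat{\mathbf w}_T-\mathbf w_*=\Gamma_T\bar{\mathbf x}_T$, Lemma III.8 proves (a). Since $J_*=V+D$, Lemma III.9 proves (b). ∎

## IV. Extension of the Lower Bound to Convex Losses

The losses in Theorem III.1(b) need not be convex. We now ask how much can be gained by returning to **A1**–**A3**. In this section, $\eta_k=1/n$, $\alpha_t=\alpha\le1/\lambda$, and $\mathcal S$ consists of the multiples of $q$. This includes every learning rate allowed in [1].

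We use losses of the form
$$
F(\mathbf w)=\frac\mu2\|\mathbf w\|^2+\frac{\lambda-\mu}2\operatorname{dist}(\mathbf w,\mathcal C)^2, \tag{12}
$$
where $\mathcal C$ is a closed convex cone. They satisfy **A1** and **A2** with $\mathbf w_*=\mathbf 0$. In one dimension, they are the piecewise quadratics of [3], [4]. The projection $P_{\mathcal C}$ is positively homogeneous, so the input at the point $\mathbf x$ is
$$
\mathbf c=\nu(\mathbf x-P_{\mathcal C}\mathbf x),\qquad\nu=\frac{\alpha(\lambda-\mu)}{1-\alpha\mu}=\frac{2\theta}{1+\theta}. \tag{13}
$$
Note that $\theta\le\nu\le\alpha\lambda\le1$.

**Theorem IV.1.** *Consider FedAvg with $\sigma_k=\sigma>0$, $q\ge2$, and $q$ dividing $T$. Let $0<\delta\le1/2$, and suppose that*
$$
(1+2\delta)\alpha\lambda q\le2,\qquad\Gamma_T^2\zeta\ge q\alpha^2\sigma^2/\delta.
$$
*Then some instance satisfying **A1**–**A3**, with $F_1=\dots=F_n$ and a common initial model, has*
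$$
E\|\widehat{\mathbf w}_T-\mathbf w_*\|^2\ge\Gamma_T^2\big(\zeta+(1-\delta/2)V\big).
$$

*Proof.* See Appendix D. ∎

**Remark IV.2.** Letting $\delta\to0$ shows that, for $\alpha\lambda q<2$, neither convexity nor equality of the losses lowers the optimal constant.

The bound is also sharp when the noise term dominates. If $\alpha\lambda q\le1$ and $T\ge1/(\alpha\mu)$, Corollary III.3 gives $\Gamma_T^2V=\Omega((\kappa-1)q\alpha^2\sigma^2)$. For $\kappa\ge4$, take $\delta=\kappa^{-1/2}$ and the smallest permitted $\zeta$. Then $\zeta/V=O(\kappa^{-1/2})$, and the MSE is at least $1-\kappa^{-1/2}/2$ times the right side of (6).

**Theorem IV.3.** *Consider SAFL with any $q$, $T$, $\epsilon$, and $\sigma_k$, and any nonincreasing schedule $p_t$. For every $\delta>0$ and all sufficiently large $\zeta$, some instance satisfying **A1**–**A3** has*
$$
E\|\widehat{\mathbf w}_T-\mathbf w_*\|^2\ge\Gamma_T^2\,(\zeta+V/18-\delta).
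$$

*Proof.* See Appendix E. ∎

## V. Conclusion

We determined the smallest constant that can be added to the gradient descent rate to bound the MSE of SAFL under a sector condition. The result corrects the main theorem of [1], weakens its assumptions, and sharpens known bounds for FedAvg. Optimality here concerns bounds that hold in every dimension and for every initial error. For a fixed small initial error, the worst case can be lower.

We have not determined the exact constant for convex losses outside the range of Theorem IV.1, and the optimality of $D$ is proved only under **B2**. Partial participation is a further open case.

## Appendix A: Proof of Lemma III.8

Since $r_t^2\le s_t\le1$ and $\Pi H=H$, backward induction in (4) and (5) gives three facts:

- $A_t$ and $\tilde A_t$ are self-adjoint and lie between $0$ and $\Pi$.
- $B_t$ and $\tilde B_t$ are diagonal, with $k$-th entry in $[0,1-\eta_k]$.
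- $\Pi$ fixes $N_t$, $\tilde N_t$, and $G_t$.

By admissibility, the rows of $X_t$ are independent given $\mathcal G_t$, and those of $\tilde X_t$ are independent given $\mathcal G_{t-1}$. If $Y$ has conditionally independent centered rows, then for every deterministic $A$,
$$
E\langle Y,AY\rangle=E\langle Y,\operatorname{diag}(A)Y\rangle. \tag{14}
$$
Define
$$
\Phi_t=E\big[\|X_t\|^2-\langle M_t,A_tM_t\rangle-\langle Y_t,B_tY_t\rangle-2\langle N_t,M_t\rangle\big].
$$
Define $\tilde\Phi_t$ by putting a tilde on every symbol, where $\tilde M_t=E[\tilde X_t\mid\mathcal G_{t-1}]$ and $\tilde Y_t=\tilde X_t-\tilde M_t$. By (14),
$$
\Phi_T=E\big[\|X_T\|^2-\|\Pi X_T\|^2\big]=E\|\bar{\mathbf x}_T\|^2.
$$

*Communication.* We claim that $\Phi_t=\tilde\Phi_t$. This is immediate for $t\notin\mathcal S$. For $t\in\mathcal S$, the matrix $\tilde X_t$ is $\mathcal G_t$-measurable, and (3) gives
$$
\begin{aligned}
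M_t&=(I-\Pi)\tilde X_t+r_t\Pi\tilde X_t,\\
E[\|X_t\|^2\mid\mathcal G_t]&=\|\tilde X_t\|^2-(1-s_t)\|\Pi\tilde X_t\|^2,\\
E[\langle Y_t,B_tY_t\rangle\mid\mathcal G_t]&=(s_t-r_t^2)\langle\Pi\tilde X_t,B_t\Pi\tilde X_t\rangle.
\end{aligned}
$$
By (4), we get $\Phi_t=E[\|\tilde X_t\|^2-\langle\tilde X_t,\tilde A_t\tilde X_t\rangle-2\langle\tilde N_t,\tilde X_t\rangle]$. This equals $\tilde\Phi_t$ by (14).

*Local step.* Write $X_{t-1}-C_t=U+W$, where $U=E[X_{t-1}-C_t\mid\mathcal G_{t-1}]$. Then $\tilde M_t=U-\beta_tH$ and $\tilde Y_t=W-\beta_t\Xi_t$. Moreover,
$$
\begin{aligned}
E\|\tilde X_t\|^2&=E\big[\|X_{t-1}-C_t\|^2-2\beta_t\langle H,U\rangle+\beta_t^2\|H\|^2+\beta_t^2\|\Xi_t\|^2\big],\\
E\|C_t\|^2&=E\|M_{t-1}-U\|^2+E\|Y_{t-1}-W\|^2.
\end{aligned}
$$
Substituting these identities and using the definition of $G_t$, we obtain
$$
\begin{aligned}
\tilde\Phi_t+\sum_k\eta_kE\psi_t={}&E\|X_{t-1}\|^2+\beta_t^2E\langle\Xi_t,(I-\tilde B_t)\Xi_t\rangle+\beta_t\langle H,G_t+\tilde N_t\rangle\\
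&-E\big[\|M_{t-1}-U\|^2/\theta_t+\langle U,\tilde A_tU\rangle+2\langle G_t,U\rangle\big]\\
&-E\big[\|Y_{t-1}-W\|^2/\theta_t+\langle W,\tilde B_tW\rangle\big].
\end{aligned}
$$
The first bracket is minimized at $U=(I+\theta_t\tilde A_t)^{-1}(M_{t-1}-\theta_tG_t)$. By (5), its minimum is
$$
\langle M_{t-1},A_{t-1}M_{t-1}\rangle+2\langle N_{t-1},M_{t-1}\rangle-\theta_t\langle G_t,N_{t-1}\rangle.
$$
The second bracket is minimized at $W=(I+\theta_t\tilde B_t)^{-1}Y_{t-1}$, with minimum $\langle Y_{t-1},B_{t-1}Y_{t-1}\rangle$. Therefore
$$
\Phi_t+\sum_k\eta_kE\psi_t\le\Phi_{t-1}+\beta_t^2\sum_k\eta_k\sigma_k^2\omega_{t,k}+\beta_t\langle H,G_t+\tilde N_t\rangle+\theta_t\langle G_t,N_{t-1}\rangle.
$$

Summing over $t$ gives $J\le\Phi_0+V+D$. We have $E\langle N_0,X_0\rangle=0$, because $N_0=0$ if $H=0$, and $\Pi EX_0=0$ otherwise. Hence $\Phi_0\le E\|X_0\|^2$.

Finally, the input (11) attains both minima. It is admissible because $B_{t-1}$ is diagonal. This proves the equality statement. ∎

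## Appendix B: Proof of Lemma III.9

We build a reference process that follows (11) and transfers its slack to one large coordinate. We then show that each device can read its input from its own model, and we interpolate. Interpolation for a related nonconvex class appears in [17]. We need only the following fact.

**(P)** Given a ball centered at $\mathbf w$ and a vector $\mathbf v$, there is a $C^\infty$ function supported in the ball whose gradient equals $\mathbf v$ at $\mathbf w$ and has norm at most $\|\mathbf v\|$ everywhere.

To see this, take a nonzero compactly supported $C^\infty$ function and a point where its gradient norm is largest. Then translate, apply an orthogonal map, and rescale.

*Reference process.* Let $\mathbf w_*=\mathbf 0$, and fix $\iota\in(0,1)$ and an integer $K$. There are three kinds of coordinates:

- one *axis* coordinate;
- the *working* coordinates, namely those of the $\mathbf h_k$ and one further coordinate $\mathbf e_{t,k}$ for each pair $(t,k)$;
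- a *label block* of $K$ coordinates for each pair $(t,k)$.

Let $\mathbf e'_{t,k}$ be the unit vector with equal positive entries on block $(t,k)$. With independent fair signs, set
$$
\boldsymbol\xi_t^{(k)}=\pm\sigma_k\big(\sqrt{1-\iota}\,\mathbf e_{t,k}+\sqrt\iota\,\mathbf e'_{t,k}\big).
$$
The axis starts at $\sqrt\zeta$, and all other coordinates start at zero. The inputs are as follows.

1. On the working coordinates, use (11). This part of the process takes finitely many values and does not depend on $\zeta$ or $K$. Denote its slacks by $\psi^{\rm w}_{t,k}$.
2. On the axis, use the input $-(\psi^{\rm w}_{t,k}-\iota)/(2\sqrt\zeta)$.
3. On the label blocks, device $k$ at time $t$ uses a multiple of $\mathbf e'_{t,k}$. The multiplier lies in $(0,\zeta^{-1/2})$ and is an injective function of the working part of $\mathbf x_{t-1}^{(k)}-\mathbf c_t^{(k)}$. If $\sigma_k>0$, it is also smaller than $\beta_t\sigma_k\sqrt\iota$.

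The *label* $\langle\tilde{\mathbf x}_t^{(k)},\mathbf e'_{t,k}\rangle$ determines the multiplier and the noise. Hence it determines the working part of $\tilde{\mathbf x}_t^{(k)}$.

Every axis value is $\sqrt\zeta+O(\zeta^{-1/2})$. The slack is additive over coordinates, so the total slack is $\iota+O(1/\zeta)$, uniformly in $K$. It is positive for large $\zeta$.

Masks preserve the expected weighted average. The axis coordinate of $\bar{\mathbf x}_T$ therefore has mean $\sqrt\zeta+\sum_{t,k}\eta_k(E\psi^{\rm w}_{t,k}-\iota)/(2\sqrt\zeta)$. We square this mean and apply Lemma III.8 to the working coordinates, which gives
$$
E\|\bar{\mathbf x}_T\|^2\ge\zeta-T\iota+\sum_{t,k}\eta_kE\psi^{\rm w}_{t,k}+E\|\bar{\mathbf x}_T^{\rm w}\|^2=\zeta-T\iota+(1-\iota)V+D. \tag{15}
$$

*Reading the input.* Let $\Omega$ be the event that, at each $\tau\in\mathcal S$, every device has a mask entry equal to $1$ in each block $(\tau,j)$. Then $P(\Omega^c)\le n^2T\max_tp_t^K$. We claim that on $\Omega$, the model $\Gamma_{t-1}\mathbf x_{t-1}^{(k)}$ determines $t$ and $\mathbf c_t^{(k)}$.

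For large $\zeta$, the axis determines $t$, because $\Gamma_t$ is strictly decreasing. Let $\tau$ be the last communication time before $t$. The entries of $\mathbf x_{t-1}^{(k)}$ in block $(\tau,j)$ have not changed since time $\tau$. Each equals the label of device $j$ multiplied by
$$
K^{-1/2}\big(u\eta_j+(1-u)1_{\{j=k\}}\big),\qquad u\in\{\epsilon,1\}.
$$
On $\Omega$, an entry with $u=1$ exists. It has the largest modulus in the block if $j\ne k$, and the smallest if $j=k$. Thus the model determines all labels at time $\tau$, and hence the working part of $\tilde X_\tau$.

Within a round, the working part of $M_t$ evolves deterministically under (11). So the model determines the working part of $M_{t-1}$ and of the $k$-th row of $Y_{t-1}$. The same is true in the first round, where $M_{t-1}$ is deterministic. These quantities determine all three inputs, which proves the claim.

*Interpolation.* On $\Omega$, device $k$ visits finitely many points $\mathbf w$. At each of them, put $\mathbf g=\mu\mathbf w+\mathbf c_t^{(k)}/\beta_t$ and $\mathbf v=\mathbf g-\frac{\lambda+\mu}2\mathbf w$. By (10), positive slack means that $\|\mathbf v\|<\frac{\lambda-\mu}2\|\mathbf w\|$.

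Choose disjoint balls around these points, avoiding the origin, so small that this inequality persists when $\mathbf w$ ranges over the ball. Let $F_k(\mathbf w)$ be $\langle\mathbf h_k,\mathbf w\rangle+\frac{\lambda+\mu}4\|\mathbf w\|^2$ plus the functions given by (P) for the vectors $\mathbf v$. Then **B1** and **B2** hold. If $H=0$, integrating **B2** along rays gives **A1**.

In the same way, (P) gives a function $\Psi_k$ with $\|\nabla\Psi_k\|\le1$ whose gradient at each visited point is the prescribed noise direction. The two sample losses $F_k\pm\sigma_k\Psi_k$ satisfy **A3**.

By induction on $t$, SAFL on this instance coincides with the reference process on $\Omega$. For fixed $\zeta$, the reference process is bounded uniformly in $K$, so the contribution of $\Omega^c$ to (15) vanishes as $K\to\infty$. Choosing $\iota$ small, then $\zeta$ large, and then $K$ large completes the proof. ∎

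## Appendix C: Proofs of Corollaries III.3, III.5, and III.7

*Corollary III.3.* The number $b=[\tilde B_{t^+}]_{kk}$ lies between $(1-s_{t^+})(1-\eta_k)$ and $1-\eta_k$. This follows from (4) if $t^+\in\mathcal S$, and from the terminal condition otherwise. By (5), $[\tilde B_t]_{kk}=b/(1+\Theta_tb)$. This expression is increasing and $1$-Lipschitz in $b$, which gives (7).

For (8), apply Lemma III.8 to FedAvg with no noise and $X_0=0$. It shows that $D$ is the maximum of $J$ over deterministic inputs, and by (11) we may assume $\Pi C_t=C_t$. For such inputs, $\bar{\mathbf x}_t=\mathbf 0$, and every round starts from zero. Within a round, $X_{t-1}=-b_tH-\sum_{j<t}C_j$, so the round contributes
$$
-\Big\|\sum_tC_t\Big\|^2-\sum_t\Big(\frac{\|C_t\|^2}{\theta_t}+2b_t\langle C_t,H\rangle\Big).
$$
Let $\mathbf b=(b_t)$, and let $\Lambda$ be diagonal with entries $1/\theta_t$. The maximum is $\chi^2\mathbf b^T(\Lambda+\mathbf 1\mathbf 1^T)^{-1}\mathbf b$, attained at multiples of $H$. The Sherman–Morrison formula gives (8). ∎

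*Corollary III.5.* Put $i=T-t$. Then $\Gamma_T^2\beta_t^2=\alpha^2(1-\alpha\mu)^{2i}$ and $\Theta_t=(i\bmod q)\theta$. Within a round, the weights $(1-\alpha\mu)^{2i}$ decrease in $i$, while $\varphi_k(\Theta_t)$ increases. By Chebyshev's sum inequality and the concavity of $\varphi_k$,
$$
\sum_t\Gamma_T^2\beta_t^2\varphi_k(\Theta_t)\le\frac{\alpha^2}{1-(1-\alpha\mu)^2}\,\varphi_k\Big(\frac{(q-1)\theta}2\Big).
$$
Now use (6), (7), and $s_{t^+}\le(1-\epsilon)^2e^{-t/L}$. ∎

*Corollary III.7.* Here $\Gamma_t=(\kappa+1)/(2t+\kappa+1)$ and $\theta_t=(\kappa-1)/(2t)$. Also, $\beta_t=\beta$ is constant, with $\Gamma_T\beta\le1/(\mu T)$.

Let $l_t$ be the number of steps that precede $t$ in its round. Choose $i\ge0$ with $Ti^2/R^2\le t-1<T(i+1)^2/R^2$. Then
$$
l_t\le t-1-Ti^2/R^2\le2\sqrt{tT}/R.
$$
It follows that
$$
\sum_t\Theta_t=\sum_t\theta_tl_t\le\frac{2(\kappa-1)T}R,\qquad\sum_t\theta_tl_t^2\le\frac{2(\kappa-1)T^2}{R^2}.
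$$
Finally, $b_t=\beta l_t$ and $\sum_ts_{t^+}\le(1-\epsilon)^2L$. Substitute these estimates into (6)–(8), using $\varphi_k(x)\le\eta_k+x$. ∎

## Appendix D: Proof of Theorem IV.1

We describe a trajectory that follows (11), and then find a cone that produces it. Use an axis $\mathbf e_0$ and one coordinate $\mathbf e_{t,k}$ for each pair $(t,k)$. Let $\boldsymbol\xi_t^{(k)}=\pm\sigma\mathbf e_{t,k}$.

*The trajectory.* Consider the round $\tau+1,\dots,\tau+q$. For $0\le j\le q$, define
$$
f_j=\frac n{n-1}+(q-j)\theta,\qquad g_j=f_j-\frac{1+\theta}2,\qquad\mathbf m_j^{(k)}=-\sum_{i=1}^j\frac{\beta_{\tau+i}\boldsymbol\xi_{\tau+i}^{(k)}}{f_i}.
$$
The number $v_j=\|\mathbf m_j^{(k)}\|^2$ is deterministic and independent of $k$. For $j<q$, we have $f_j\ge1+\theta$, and hence $g_j\ge f_j/2$.

Let $a_0$ be $\sqrt\zeta$ in the first round, and the previous value of $a_q$ in later rounds. For $0\le j<q$, define $\gamma_j\ge0$ and $a_{j+1}$ by
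$$
\gamma_j\hat a_j=\tfrac{1+\theta}2\,g_jv_j,\qquad\hat a_j=a_j+\gamma_j,\qquad a_{j+1}=a_j+\nu\gamma_j. \tag{16}
$$
The intended trajectory is
$$
\mathbf x_{\tau+j}^{(k)}=a_j\mathbf e_0+f_j\mathbf m_j^{(k)}+\mathbf o,\qquad0\le j<q,
$$
with the same formula for $\tilde{\mathbf x}_{\tau+q}^{(k)}$. Here $\mathbf o$ is the sum of the vectors $(f_q/n)\mathbf m_q^{(k')}$ over all devices $k'$ and all earlier rounds. Note that $f_q/n=f_q-1$.

Since $\beta_t$ increases and $f_j$ decreases, the hypothesis on $\zeta$ and (16) give, for $j<q$,
$$
f_j^2v_j\le q\beta_T^2\sigma^2\le\delta\zeta,\qquad\gamma_j^2\le\big(\tfrac{1+\theta}2\big)^2\delta v_j. \tag{17}
$$

*Monotonicity.* We show that $0=\gamma_0\le\gamma_1\le\dots\le\gamma_{q-1}$. Let $2\le j<q$. By (16), (17), and $g_{j-1}=g_j+\theta$,
$$
\gamma_{j-1}(a_j+\gamma_{j-1})=\gamma_{j-1}\hat a_{j-1}+\nu\gamma_{j-1}^2\le\tfrac{1+\theta}2\big(g_j+(1+\delta)\theta\big)v_{j-1}.
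$$
It therefore suffices to prove that $(1+\delta)\theta v_{j-1}\le g_j(v_j-v_{j-1})$. Put $w=\beta_{\tau+j}^2\sigma^2$. The right side equals $g_jw/f_j^2\ge w/(2f_j)$. On the left side,
$$
\theta v_{j-1}\le w\sum_{i=1}^{j-1}\frac{\theta}{f_if_{i+1}}=\frac w{f_j}\Big(1-\frac{f_j}{f_1}\Big).
$$
Moreover, $f_1/f_j\le1+q\nu/2\le1+1/(1+2\delta)$. Hence $1-f_j/f_1\le1/(2+2\delta)$, as required.

*The cone.* Put $\mathbf n_j=-\gamma_j\mathbf e_0+\frac{1+\theta}2\mathbf m_j^{(k)}$. Let $\mathcal C$ be the set of vectors that have nonpositive inner product with every such $\mathbf n_j$, over all $1\le j<q$, rounds, devices, and sign patterns. We claim that, for $0\le j<q$,
$$
P_{\mathcal C}\mathbf x_{\tau+j}^{(k)}=\mathbf p_j:=\mathbf x_{\tau+j}^{(k)}-\mathbf n_j=\hat a_j\mathbf e_0+g_j\mathbf m_j^{(k)}+\mathbf o.
$$
The vector $\mathbf n_j$ lies in the polar cone, and $\langle\mathbf n_j,\mathbf p_j\rangle=0$ by (16). It remains to show that $\langle\mathbf n_i',\mathbf p_j\rangle\le0$ for every defining vector $\mathbf n'_i$. Primes mark the quantities that belong to $\mathbf n_i'$.

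1. Suppose that $\mathbf n'_i$ belongs to a later round, or to another device in the same round. The inner product is then $-\gamma_i'\hat a_j\le0$.
2. Suppose that it belongs to the same round and device. Then $\langle\mathbf m_i',\mathbf m_j^{(k)}\rangle\le v_{\min(i,j)}$. For $i\ge j$, the inner product is at most $(\gamma_j-\gamma_i)\hat a_j\le0$. For $i<j$, it is at most $\gamma_i(\hat a_i-\hat a_j)\le0$, because $g_j\le g_i$.
3. Suppose that it belongs to an earlier round. Then $\hat a_j\ge a_i'$, so the inner product is at most
$$
-\gamma_i'a_i'+\tfrac{1+\theta}2(f_q-1)v_i'=(\gamma_i')^2-\tfrac{1+\theta}2(g_i-f_q+1)v_i'.
$$
This is nonpositive by (17), since $g_i-f_q+1\ge(1+\theta)/2$.

This proves the claim. By (13), the loss (12) produces the input $\nu\mathbf n_j=-\nu\gamma_j\mathbf e_0+\theta\mathbf m_j^{(k)}$. Since $f_j-\theta=f_{j+1}$, induction shows that FedAvg follows the intended trajectory. The support of a local model reveals the time, so (P) supplies sample losses $F\pm\sigma\Psi_k$ with the prescribed noise.

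*The error.* Off the axis, $M_{\tau+j}$ has equal rows, $Y_{\tau+j}$ has rows $f_j\mathbf m_j^{(k)}$, and $B_{\tau+j}=I/f_j$ for $j<q$. Hence the input off the axis is exactly (11). Its slack is $2\theta f_jv_j-\theta(1+\theta)v_j=2\theta g_jv_j$. Writing $\bar{\mathbf x}_T^\perp$ for the part off the axis, Lemma III.8 gives
$$
E\|\bar{\mathbf x}_T^\perp\|^2+\sum_{\text{rounds}}\sum_{j<q}2\theta g_jv_j=V.
$$
On the axis, (16) and (17) give
$$
a_{j+1}^2-a_j^2=2\nu\gamma_j\hat a_j-\frac{\nu^2\gamma_j^2}\theta=2\theta g_jv_j\Big(1-\frac{g_jv_j}{2\hat a_j^2}\Big)\ge\Big(1-\frac\delta2\Big)2\theta g_jv_j.
$$
Summing over all steps yields $E\|\bar{\mathbf x}_T\|^2\ge\zeta+(1-\delta/2)V$. ∎

## Appendix E: Proof of Theorem IV.3

We first bound each $\omega_{t,k}$ by three terms, and then attain each term up to a constant.

Fix $t$, and let $\tau_1<\dots<\tau_m$ be the communication times in $[t,T]$. Put $\tau_0=t$, $\tau_{m+1}=T$, and
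$$
j_i=\tau_{i+1}-\tau_i,\qquad Q_i=j_0+\dots+j_i.
$$
If $m=0$, the terms involving $\tau_1$ below are omitted.

*Upper bound.* With equal weights, $A_t=(1-\pi_t)\Pi$ and $B_t=y_tI$ for scalars $\pi_t$ and $y_t$, and likewise with tildes. The inequality $y\ge(1-1/n)(1-\pi)$ holds at time $T$ and after (4). It is preserved by (5), because $x\mapsto x/(1+\theta x)$ is increasing, concave, and zero at zero. Hence $1-y\le\pi+1/n$ throughout.

By (5), $\pi_{t-1}\le\min\{1,\tilde\pi_t+\theta\}$. At a communication time, (4) gives $\tilde\pi_t=r_t^2\pi_t+(s_t-r_t^2)(1-y_t)$. Since $s_t-r_t^2\le1-s_t$, it follows that
$$
\tilde\pi_t-1/n\le s_t(\pi_t-1/n).
$$
Unrolling these inequalities from $\pi_T=0$, we obtain
$$
\omega_{t,k}\le\frac2n+\min\{1,\theta j_0\}+s_{\tau_1}\min\{1,\theta Z\},\qquad Z=\sum_{i=1}^mj_i\,s_{\tau_2}\cdots s_{\tau_i}. \tag{18}
$$

Let $i_*\in\{1,\dots,m\}$ be the largest index with $s_{\tau_2}\cdots s_{\tau_{i_*}}\ge1/2$. Both $j_i$ and $s_{\tau_i}$ are nonincreasing for $i\ge1$. So the term of $Z$ with index $i+i_*$, if it exists, is at most half the term with index $i$. Therefore $Z\le2Q_{i_*}$.

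*Construction.* Use an axis coordinate $a$, started at $\sqrt\zeta$, and coordinates $x_{t,k}$, started at zero. Let $\boldsymbol\xi_t^{(k)}=\pm\sigma_k\mathbf e_{t,k}$. Given thresholds $\rho_{t,k}>0$, let $F_k$ be (12) with the cone
$$
\mathcal C_k=\{\,|x_{t,k}|\le\rho_{t,k}\,a/\sqrt\zeta\ \text{ for all }t\,\}.
$$
For $a>0$, the projection onto $\mathcal C_k$ raises $a$ to $a+\gamma$ and clips each $|x_{t,k}|$ at $\rho_{t,k}(a+\gamma)/\sqrt\zeta$. The first-order condition for $\gamma$ is
$$
\gamma=\zeta^{-1/2}\sum_t\rho_{t,k}\big(|x_{t,k}|-\rho_{t,k}(a+\gamma)/\sqrt\zeta\big)_+.
$$
All coordinates off the axis stay bounded, so $a=\sqrt\zeta+O(\zeta^{-1/2})$. For large $\zeta$, the axis of the model therefore reveals the time, and (P) realizes the noise.

As $\zeta\to\infty$, the coordinates decouple. In the limit, a local step of device $k$ reduces $|x_{t,k}|$ by $\nu(|x_{t,k}|-\rho_{t,k})_+$, while the local steps of other devices leave this coordinate unchanged. Let $\Delta_{t,k}$ be the total reduction. The probability space is finite, so expectations converge. Squaring the mean of the axis as in (15) gives
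$$
\liminf_{\zeta\to\infty}\big(E\|\bar{\mathbf x}_T\|^2-\zeta\big)\ge\sum_{t,k}\Big(\frac2n\rho_{t,k}E\Delta_{t,k}+E\bar x_{t,k}^2\Big),
$$
where $\bar x_{t,k}$ is the final average of the coordinate in the limit.

*Choice of thresholds.* By symmetry and scaling, the summand for $(t,k)$ equals $\beta_t^2\sigma_k^2\,\omega'/n$. Here $\omega'=2\rho E\Delta+nE\bar x^2$ is computed for a noise impulse of size $+1$, with a threshold $\rho$ that we may choose separately for each summand.

With $\rho=1$, nothing is clipped and $E\bar x=1/n$. Hence $\omega'\ge1/n$.

Next take $\rho=(1-\epsilon)^i/2$, where $i=0$, or $i=i_*$ if $s_{\tau_1}>0$. The coordinate stays nonnegative on every device. With probability $p_{\tau_1}\cdots p_{\tau_i}$, device $k$ draws the mask value $\epsilon$ for this coordinate at all of $\tau_1,\dots,\tau_i$. On this event, its value is at least $2\rho-\Delta$ before each of the $Q_i$ local steps following time $t$. Thus $\Delta\ge\nu Q_i(\rho-\Delta)$. Since $\nu\ge\theta$, we conclude that
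$$
\omega'\ge\frac12\,s_{\tau_1}\cdots s_{\tau_i}\,\frac{\theta Q_i}{1+\theta Q_i}.
$$
For $i=0$, this is at least $\min\{1,\theta j_0\}/4$. For $i=i_*$, it is at least $s_{\tau_1}\min\{1,\theta Z\}/12$.

By (18), the best of these thresholds satisfies $\omega_{t,k}\le(2+4+12)\,\omega'$. Summing over $t$ and $k$ proves the theorem. ∎
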